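\documentclass[format=acmsmall,nonacm]{acmart}

\newcommand{\B}{\mathsf{B}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Dir}{Dir}

\begin{document}

\title[A Short Proof and a Correction of the Power Variance Formula]{One Window for Every Whale: \\ A Short Proof and a Correction of the Power Variance Formula for Dirichlet Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The main theorem of Zhang, Schneider, Wang and Grossi (2026) gives a formula for the variance of a voter's Banzhaf index divided by her weight, when the weights follow a symmetric Dirichlet distribution with parameter $\alpha$. As printed, that theorem is false: the formula is the variance of the \emph{conditional mean} of this ratio, given the voter's own weight. We prove the formula in this corrected sense, together with an exact formula for the variance itself, for every number $n\ge2$ of voters, every $\alpha>0$, and every quota for which the mean is finite. Both follow from one identity, with no case distinction on the quota or the weight. For $n\ge3$ and quotas strictly between $0$ and $1$, we also show that the printed formula is finite and strictly below the true variance, and that the true variance is infinite exactly when $\alpha\le1$.
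\end{abstract}

\maketitle

\section{Introduction}

This paper is about how far voting power departs from stake when votes are weighted by stake. Our starting point is the analysis of Zhang, Schneider, Wang and Grossi \cite{zhang2026}, which was motivated by Project Catalyst, the treasury system of the Cardano blockchain. We simplify the derivation of its main theorem and correct its statement.

\paragraph{Context: voting games with random weights.}
A voting rule is often chosen before the weights are known, so it is natural to evaluate it on random weights. Jelnov and Tauman \cite{jelnov2014} studied the expected ratio of power to weight for weights that are uniform on the simplex. In the same model, Boratyn et al.\ \cite{boratyn2020} studied how the average power of the $k$-th largest voter depends on the quota. Zhang et al.\ allow any symmetric Dirichlet distribution and any quota, and ask for the \emph{variance} of the ratio.

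\paragraph{Problem: six cases and a misplaced square.}
The proof in \cite[Section 3.2.3]{zhang2026}, the only one we know of, first finds the expected Banzhaf index $b(c)$ of a voter of weight $c$. It does so separately in six regions of the quota and the weight. It then integrates $b(c)/c$ to get the first moment of the ratio, and $b(c)^2/c^2$ to get the second. The last step is not valid. Once a voter's weight is fixed, her index still depends on how the remaining weight is divided, so its conditional second moment need not be $b(c)^2$. In a three-voter instance the formula gives about $0.091$, while the variance is about $1.417$ (Example~\ref{ex:three}). The theorem therefore cannot be proved as printed.

\paragraph{Contribution and plan of the paper.}
One can repair the theorem by keeping its formula and changing the quantity, or by keeping the quantity and changing the formula. Theorem~\ref{thm:main} does both, for all parameters at which the original formula is defined. The proof rests on one observation: a voter swings a coalition exactly when the coalition's share of the \emph{other} voters' stake falls in a certain interval, and these shares are independent of her weight.

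Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:proportional} shortens the proof of the other theorem of \cite{zhang2026}, on the impossibility of perfect balance. Section~\ref{sec:ratio} proves the main result and then determines exactly when the printed statement fails.

\section{Preliminaries}\label{sec:prelim}

\subsection{Weighted Quota Rules}

The voters are $N=\{1,\dots,n\}$, with $n\ge2$. We put $M=N\setminus\{1\}$ and $m=n-1$. For a vector $\mathbf{x}$ and a set $C$ of indices, $x_C$ stands for $\sum_{i\in C}x_i$.

A \emph{weighted quota rule} (WQR) has a quota $\theta\in[0,1]$ and assigns to each stake profile $\mathbf{s}$ a vector $\mathbf{x}$ of nonnegative weights with $x_N=1$. A coalition $C\subseteq N$ \emph{wins} if it is nonempty and $x_C\ge\theta$, and otherwise it \emph{loses}. Nonemptiness matters only at $\theta=0$, where it is the convention that the formula of \cite{zhang2026} requires.

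\subsection{Voting Power}

\begin{definition}[Banzhaf index \cite{penrose1946,banzhaf1965}]
Voter $i$ \emph{swings} a coalition $C\subseteq N\setminus\{i\}$ if $C$ loses and $C\cup\{i\}$ wins. Her \emph{Banzhaf index} $\B_i$ is the fraction of the $2^m$ subsets of $N\setminus\{i\}$ that she swings.
\end{definition}

In particular,
\begin{equation}\label{eq:gap}
\B_i=0\qquad\text{or}\qquad 2^{-m}\le \B_i\le1 .
\end{equation}

\section{On the Ratio of Power to Stake}

We first treat exact proportionality and then turn to random stakes. The two subsections can be read independently.

\subsection{Exact Proportionality}\label{sec:proportional}

A WQR is \emph{perfectly balanced} if for every positive stake profile $\mathbf{s}$ there is a $\lambda>0$ with $\B_i=\lambda s_i$ for all $i$.

\begin{theorem}[Zhang et al.\ \cite{zhang2026}]\label{thm:impossible}
For each $n\ge2$, no WQR on $n$ voters is perfectly balanced.
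\end{theorem}

\begin{proof}
Take $\mathbf{s}=(2^n,1,\dots,1)$. Perfect balance gives $\B_2>0$ and $\B_1=2^n\B_2$. By \eqref{eq:gap} we get $\B_1\ge2$, which is impossible.
\end{proof}

The use of \eqref{eq:gap} is the closing step of the proof in \cite{zhang2026}. We only point out that it suffices by itself, without a monotonicity assumption on the weights or a discussion of dictators. For quantitative obstructions to prescribing Banzhaf indices, see \cite{alon2010,kurz2012}.

\subsection{Moments of the Power-Stake Ratio}\label{sec:ratio}

\subsubsection{The probabilistic model}

From now on the stakes $S_1,\dots,S_n$ are independent Gamma variables of shape $\alpha>0$, and the weights are $X_i=S_i/S_N$. The common scale cancels, so we take it to be $1$.

The distribution $\Dir(a_1,\dots,a_r)$ has density proportional to $\prod_i z_i^{a_i-1}$ on the simplex, and $\mathrm{Beta}(a_1,a_2)$ is the law of the first coordinate of $\Dir(a_1,a_2)$. We need one classical fact (see, e.g., \cite{lukacs1955} for $r=2$), which we prove for completeness.

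\begin{lemma}\label{lem:gamma}
Let $G_1,\dots,G_r$ be independent Gamma variables of scale $1$ and shapes $a_1,\dots,a_r$, with sum $G$. Then $G$ is Gamma of shape $\sum_i a_i$, the vector $(G_i/G)_i$ has law $\Dir(a_1,\dots,a_r)$, and the two are independent.
\end{lemma}

\begin{proof}
The substitution $g_i=tz_i$, where $\sum_i z_i=1$, has Jacobian $t^{r-1}$. It turns $\prod_i g_i^{a_i-1}e^{-g_i}\,dg_i$ into the product of $t^{\sum_i a_i-1}e^{-t}\,dt$ and $\prod_i z_i^{a_i-1}\,dz_1\cdots dz_{r-1}$.
\end{proof}

Thus $\X\sim\Dir(\alpha,\dots,\alpha)$. We also allow some, but not all, of the $a_i$ to be $0$. The corresponding variables and coordinates are then identically $0$, and the lemma still holds.

\subsubsection{Two measures of imbalance}

By symmetry it is enough to consider voter $1$. Write $\B=\B_1$, and let $R=\B/X_1$ be her \emph{power-stake ratio}.

\begin{definition}
Suppose that $\E R<\infty$. The \emph{single-agent power variance} \cite{zhang2026} is $\Var(R)$. The \emph{own-weight variance} is $\Var(\E[R\mid X_1])$. Both take values in $[0,\infty]$.
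\end{definition}

We now state the formula of \cite{zhang2026}. Let
\[
p(c)=\frac{\Gamma(n\alpha)}{\Gamma(\alpha)\Gamma(m\alpha)}\,c^{\alpha-1}(1-c)^{m\alpha-1},\qquad 0<c<1,
\]
be the density of $\mathrm{Beta}(\alpha,m\alpha)$. For $0<k<m$, let $\Delta_k$ be the distribution function of $\mathrm{Beta}(k\alpha,(m-k)\alpha)$, which is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put
\begin{gather*}
A(c)=2^{-m}\sum_{k=1}^{m-1}\binom mk\left[\Delta_k\Big(\frac{\theta}{1-c}\Big)-\Delta_k\Big(\frac{\theta-c}{1-c}\Big)\right],\\
b(c)=\begin{cases}
A(c) & \text{if } c<\min(\theta,1-\theta),\\
1 & \text{if } c\ge\max(\theta,1-\theta),\\
A(c)+2^{-m} & \text{otherwise,}
\end{cases}
\end{gather*}
and
\begin{equation}\label{eq:V}
\mu=\int_0^1p(c)\,\frac{b(c)}{c}\,dc,\qquad
V=\int_0^1p(c)\,\frac{b(c)^2}{c^2}\,dc-\mu^2 .
\end{equation}
The main theorem of \cite{zhang2026} asserts that $\Var(R)=V$. Its two displays, for $\theta\le\frac12$ and for $\theta>\frac12$, are \eqref{eq:V} with the integrals split at $\theta$ and $1-\theta$. In the second display, $\Delta_k(\theta/(1-c))$ is replaced by its value $1$ for $c\ge1-\theta$.

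\subsubsection{Deriving both variances}

For $0<c<1$, define the \emph{window}
\[
J_c=\Big[\frac{\theta-c}{1-c},\ \frac{\theta}{1-c}\Big].
\]
The function that must replace $b(c)^2$ is
\begin{equation}\label{eq:b2}
b_2(c)=4^{-m}\sum_{k_1+k_2+k_3+k_4=m}\binom{m}{k_1,k_2,k_3,k_4}\,
\Prob\big(Z_1+Z_2\in J_c,\ Z_1+Z_3\in J_c\big).
\end{equation}
Here the $k_i$ are nonnegative integers, and in each term $(Z_1,\dots,Z_4)\sim\Dir(k_1\alpha,\dots,k_4\alpha)$. There are $O(n^3)$ terms, each an integral in at most three variables.

\begin{theorem}\label{thm:main}
Let $n\ge2$, $\alpha>0$, $\theta\in[0,1]$ and $\X\sim\Dir(\alpha,\dots,\alpha)$. Then
\[
\E[\B\mid X_1]=b(X_1),\qquad \E[\B^2\mid X_1]=b_2(X_1),\qquad \E R=\mu .
\]
If $\mu<\infty$, then:
\begin{enumerate}
\item the own-weight variance is $\Var(\E[R\mid X_1])=V$;
\item the single-agent power variance is
\[
\Var(R)=\int_0^1p(c)\,\frac{b_2(c)}{c^2}\,dc-\mu^2 .
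\]
\end{enumerate}
\end{theorem}

The condition $\mu<\infty$ loses nothing, since otherwise $V$ reads $\infty-\infty$. The plan is to write $\B$ as an average of indicators, and then to take the expectation of that average and of its square.

\begin{proof}
Let $W_i=S_i/S_M$ for $i\in M$. By Lemma~\ref{lem:gamma}, $\W$ is independent of $S_M$, and $S_1$ is independent of the pair $(\W,S_M)$. Hence $\W$ is independent of $X_1=S_1/(S_1+S_M)$, which has density $p$ by the same lemma. If $M$ is split into blocks of sizes $k_1,\dots,k_r$, the lemma applied to the blocks' total stakes shows that the block sums of $\W$ have law $\Dir(k_1\alpha,\dots,k_r\alpha)$.

Almost surely, no nonempty $C\subseteq M$ has weight exactly $\theta$. Then voter $1$ swings $C\subseteq M$ if and only if $\theta-X_1\le X_C\le\theta$. Since $X_C=(1-X_1)W_C$, this gives
\begin{equation}\label{eq:window}
\B=2^{-m}\sum_{C\subseteq M}\ind[W_C\in J_{X_1}] .
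\end{equation}
By independence, conditioning on $X_1=c$ simply replaces $J_{X_1}$ by $J_c$.

If $|C|=k$ with $0<k<m$, then $W_C$ has distribution function $\Delta_k$. The two remaining coalitions have $W_\emptyset=0$ and $W_M=1$. Therefore
\[
\E[\B\mid X_1=c]=A(c)+2^{-m}\,\ind[0\in J_c]+2^{-m}\,\ind[1\in J_c].
\]
This is $b(c)$. Indeed, $0\in J_c$ means $c\ge\theta$, and $1\in J_c$ means $c\ge1-\theta$. When both hold, every indicator in \eqref{eq:window} equals $1$.

Squaring \eqref{eq:window} gives
\[
\E[\B^2\mid X_1=c]=4^{-m}\sum_{C,D\subseteq M}\Prob(W_C\in J_c,\ W_D\in J_c).
\]
This is $b_2(c)$: group the pairs $(C,D)$ by the sizes $k_1,\dots,k_4$ of the blocks $C\cap D$, $C\setminus D$, $D\setminus C$ and $M\setminus(C\cup D)$.

So $\E[R\mid X_1]=b(X_1)/X_1$ and $\E[R^2\mid X_1]=b_2(X_1)/X_1^2$. These variables are nonnegative, and the remaining claims follow by integrating against $p$.
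\end{proof}

Fixing the voter's weight, rescaling the other weights through their Gamma representation, and grouping coalitions by size are all steps of \cite{zhang2026}, which builds on \cite{jelnov2014}. The expressions for $\E[\B\mid X_1]$ and $\E R$ are due to \cite{zhang2026}. The independence of $X_1$ and $\W$ is the well-known neutrality of the Dirichlet distribution (see \cite{fabius1973}), and computing a second moment by summing over pairs is standard.

The simplification comes from stating \eqref{eq:window} for the index itself, before any averaging, with the empty and full coalitions treated like all the others. The six cases of \cite{zhang2026} then need no separate arguments, as they only record which of the points $0$ and $1$ lie in the window. The identity can also be squared, which is what produces the correct second moment.

\subsubsection{Comparing the two variances}

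If $n=2$, then $\B$ is a function of $X_1$. If $\theta\in\{0,1\}$, then $\B=2^{-m}$. In these degenerate situations $R=\E[R\mid X_1]$, so the printed statement $\Var(R)=V$ holds whenever $\mu<\infty$. It fails in all others.

\begin{proposition}\label{prop:strict}
Let $n\ge3$, $\alpha>0$ and $0<\theta<1$. Then $\mu$ and $V$ are finite, and $V<\Var(R)$. Moreover, $\Var(R)$ is finite if and only if $\alpha>1$.
\end{proposition}

\begin{proof}
For $c<\min(\theta,1-\theta)$ we have $b(c)=\int_{J_c}h(t)\,dt$, where $h=2^{-m}\sum_{k=1}^{m-1}\binom mk\Delta_k'$. The function $h$ is continuous on $(0,1)$, and it is positive there because $m\ge2$. The window has length $c/(1-c)$ and shrinks to the point $\theta$ as $c\to0$. Hence
\begin{equation}\label{eq:small}
\lim_{c\to0}\frac{b(c)}{c}=h(\theta)\in(0,\infty).
\end{equation}
As $b\le1$, it follows that $b(c)/c$ is bounded on $(0,1)$. So $\mu$ and $V$ are finite.

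By \eqref{eq:gap} we have $2^{-m}\B\le\B^2\le\B$, and therefore
\begin{equation}\label{eq:sandwich}
2^{-m}b(c)\le b_2(c)\le b(c).
\end{equation}
Theorem~\ref{thm:main} gives
\[
\Var(R)-V=\int_0^1p(c)\,\frac{b_2(c)-b(c)^2}{c^2}\,dc .
\]
The numerator is a conditional variance, so it is nonnegative. By \eqref{eq:sandwich} it is positive whenever $0<b(c)<2^{-m}$, and by \eqref{eq:small} this holds for all small $c$. Thus $V<\Var(R)$.

Finally, \eqref{eq:small} and \eqref{eq:sandwich} show that near $0$ the function $p(c)b_2(c)/c^2$ lies between two positive multiples of $c^{\alpha-2}$. Away from $0$ it is at most a constant times $p(c)$. It is therefore integrable exactly when $\alpha>1$.
\end{proof}

\subsubsection{When $n=3$ and $\theta=0.5$: explicit counterexamples}

The failure already occurs for an odd number of voters, as assumed in \cite{zhang2026}, and it can be checked by hand.

\begin{example}\label{ex:three}
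Let $n=3$ and $\theta=\frac12$. Apart from ties, $\B=1$ if $X_1>\frac12$, $\B=0$ if another voter has weight above $\frac12$, and $\B=\frac12$ otherwise. So $b_2(c)=b(c)=1$ for $c>\frac12$, and $b_2(c)=b(c)/2$ for $c<\frac12$.

First take $\alpha=1$, the uniform model of \cite{jelnov2014}. Then $p(c)=2(1-c)$, and $b(c)=c/(2(1-c))$ for $c<\frac12$. This gives
\[
\mu=2\ln2-\tfrac12,\qquad V=2-\tfrac32\ln2-\mu^2\approx0.175,\qquad
\E R^2\ge\int_0^{1/2}\frac{dc}{2c}=\infty .
\]

Now take $\alpha=2$, where both variances are finite. Then $p(c)=20c(1-c)^3$, and for $c<\frac12$ we have $b(c)=c(3-6c+2c^2)/(4(1-c)^3)$. This gives $\mu=\frac{35}{32}$ and
\[
V=25\ln2-\tfrac{385}{24}-\mu^2\approx0.091,\qquad
\Var(R)=20\ln2-\tfrac{45}{4}-\mu^2\approx1.417 .
\]
\end{example}

\section{Conclusions}

For symmetric Dirichlet weights, the first two moments of the power-stake ratio follow from the single identity \eqref{eq:window}. The formula of Zhang et al.\ measures the part of the variance that is explained by a voter's own weight. Replacing $b^2$ by $b_2$ adds the part that comes from how the other voters divide the rest.

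For $n\ge3$ and $0<\theta<1$, a small value of their formula therefore does not by itself certify a small single-agent variance. That variance is in fact infinite for $\alpha=1$, and also for the value $\alpha\approx0.27$ that they fit to the Project Catalyst data. We leave open whether, for $\alpha>1$, the quotas singled out by their numerical study of $V$ are also good choices for the true variance.

\end{document}
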